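# Learning Descriptions under Attributes, Definitions, and Role Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frazier and Pitt (1996) learn a graph-shaped description by multiplying positive examples and pruning the product. We ask whether such descriptions (rooted conjunctive queries) remain exactly learnable, from membership and equivalence queries, when subsumption is judged relative to a known ontology. We give polynomial-time algorithms for Horn DL-Lite with unrestricted functional roles, and for primitive terminologies with role hierarchies. Neither algorithm restricts the cycles or the arity of the target.

We then prove unconditional exponential lower bounds. Each of the following destroys learnability: one fixed OWL 2 QL ontology, one full definition, an acyclic list of abbreviations, or one primitive axiom together with one functional role. The bounds hold against a teacher whose counterexamples are all short.

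**Keywords:** description logic, exact learning, conjunctive queries, subsumption, ontologies, knowledge acquisition

## 1. Introduction

Frazier and Pitt end their study of CLASSIC by asking which general and practical knowledge representations can be acquired by questioning an expert. In practice an expert judges subsumption against a knowledge base, which declares some roles to be functions, arranges roles in a hierarchy, and gives conditions for named concepts. We study what each of these ingredients does to learnability.

The difficulty is that a knowledge base implies the existence of unnamed individuals. A finite example then stands for an infinite structure, and the product of two examples can be neither written down nor pruned.

### 1.1. Descriptions and Ontologies

Fix a finite signature $\Sigma$ of concept names and role names. A *role* is a role name $r$ or its inverse $r^-$. A *graph* has vertices, atoms $A(x)$ and $r(x,y)$, and a nonempty tuple of *roots*. An edge $r(x,y)$ gives two *arcs*, $r(x,y)$ and $r^-(y,x)$, and paths are made of arcs. We write $G\to G'$ if there is a homomorphism, that is, a map preserving atoms and the root tuple.

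A *description* is a finite graph in which every vertex is joined to a root by a path. It is read as a conjunctive query whose answer variables are the roots. The unlabeled equivalence graphs of Frazier and Pitt are descriptions with deterministic edges.

Given an ontology $\mathcal O$, we write $G\models q$, and call $G$ a *positive example* of $q$, if $q$ holds at the roots in every model of $\mathcal O$ and $G$. For all ontologies considered here, a consistent graph $G$ has a *universal model* $U(G)$ such that $G\models q$ iff $q\to U(G)$. It is obtained by adding the entailed atoms to $G$ and attaching trees of *anonymous* vertices.

A *basic concept* is a concept name or $\exists R$ for a role $R$. An $\mathcal{EL}$ *concept* is built from concept names and $\top$ by $\sqcap$ and $\exists r.C$, with $r$ a role name. In the following list, $B$ and the $B_i$ are basic concepts and $C$ is an $\mathcal{EL}$ concept.

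- An **attribute ontology** has axioms $B_1\sqcap\dots\sqcap B_k\sqsubseteq B$, $\;B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot$, and $\mathrm{func}(R)$. This is the logic $DL\text{-}Lite^{\mathcal F}_{horn}$.
- A **primitive ontology** has axioms $B_1\sqcap\dots\sqcap B_k\sqsubseteq C$, $\;B_1\sqcap\dots\sqcap B_k\sqsubseteq\bot$, and inclusions $r\sqsubseteq s$ between role names. Cycles, domain restrictions and range restrictions are allowed.
- A **QL ontology** has axioms $B_1\sqsubseteq B_2$ and inclusions $R\sqsubseteq S$ between roles. This is the part of $DL\text{-}Lite_R$, the basis of OWL 2 QL, that we need.
- A **definition** is an axiom $A\equiv C$.

A graph that violates functionality may be either folded or declared inconsistent. Our results hold under both conventions.

### 1.2. Learning Protocol

The learner knows $\Sigma$, $\mathcal O$, and the number of roots of the target description $q$. A *membership query* asks whether a finite graph is a positive example. An *equivalence query* proposes a description. Unless it has the same positive examples as $q$, the teacher returns a finite graph on which the two differ (Angluin, 1988).

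Learning takes *polynomial time* if, at every moment, the time used is polynomial in the sizes of $\Sigma$, $\mathcal O$, $q$, and the longest counterexample so far. For *polynomial query* learning, only the total length of the queries is so bounded.

### 1.3. Summary of Results

Section 2 reduces learning to a single refinement step. Sections 3 and 4 implement that step, and Section 5 proves the lower bounds.

| Ontology | Learnability of descriptions |
|---|---|
| attribute ontologies | polynomial time (Theorem 1) |
| primitive ontologies | polynomial time (Theorem 2) |
| one fixed QL ontology | not polynomial query (Theorem 3) |
| one definition, or acyclic definitions | not polynomial query (Theorem 3) |
| one primitive axiom and one functional role | not polynomial query (Theorem 3) |

This classifies the core and Horn dialects of DL-Lite, with or without functional roles and role inclusions: descriptions are learnable exactly in the dialects without role inclusions. The boundary is narrow. Each hard ontology becomes primitive if one deletes a single axiom or weakens $\equiv$ to $\sqsubseteq$.

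### 1.4. Comparison to Previous Results

Without an ontology, the product-and-prune method learns all conjunctive queries (ten Cate, Dalmau & Kolaitis, 2013). With an ontology, the published algorithms known to us restrict the shape of the target.

Funk, Jung and Lutz (2021) learn chordal, symmetry-free queries under $\mathcal{EL}$ ontologies with range restrictions. They also prove a lower bound under the much stronger logic $\mathcal{ELI}$, where subsumption is ExpTime-complete. The same authors learn tree-shaped queries under DL-Lite with role inclusions or restricted functionality (2022a), and under a restriction of $DL\text{-}Lite^{\mathcal F}_{horn}$ (2022b); see also Funk (2025). Theorem 1 removes both the tree restriction and the restriction on functionality. Theorem 3 shows that under role inclusions the tree restriction cannot simply be dropped.

Primitive ontologies occur in practice. Apart from five role axioms, the basic Gene Ontology is one (Funk, Hosemann & Lutz, 2026).

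We borrow several ideas. The outer loop and its progress measure follow Frazier and Pitt and the papers above. That a new hypothesis need not generalize the counterexample was observed by Funk, Jung and Lutz (2022b). The searches in Section 3 are a form of the tree witnesses of Kontchakov et al. (2010), and the cones in Section 4 are related to the fork analysis of Lutz, Toman and Wolter (2009). Separating free-group words by matrices modulo a prime is due to Lipton and Zalcstein (1977). The final adversary argument is in the style of Angluin (1990).

## 2. The Learning Algorithm

In Sections 2–4, $\mathcal O$ is an attribute or primitive ontology, and $n$ is the number of vertices of $q$.

We first normalize a primitive ontology. Replace each $\exists r.D$ on a right-hand side by $\exists r_D$, for a new role name $r_D$, and add $r_D\sqsubseteq r$ and $\exists r_D^-\sqsubseteq D$. Repeat, splitting conjunctions on the right. Before a graph is shown to the teacher, each $r_D(x,y)$ is replaced by $r(x,y)$ and a copy of the tree of $D$ at $y$.

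Every model of the new ontology is a model of the old one. Conversely, a model of the old ontology becomes a model of the new one if $r_D$ is read as the set of $r$-edges ending in $D$. Hence the translation preserves answers to membership queries, and a graph that fails the translated hypothesis also fails the untranslated one.

Our graphs will carry *labels*. The label $\lambda(x)$ is a set of basic concepts that is closed under the axioms and contains $\exists R$ whenever an $R$-arc leaves $x$. Edges are closed under role inclusions. Homomorphisms preserve labels, and labels in a product are intersections. A label $\exists R$ without a matching arc is shown to the teacher as a pendant arc.

Write $R\sqsubseteq^* S$ for the reflexive and transitive closure of the role inclusions and their inverses. Let $\tau(R)$ be the closure of $\{\exists R^-\}$ under the axioms. We use the standard canonical model of DL-Lite (Calvanese et al., 2007; Artale et al., 2009).

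**Property 1.** *Extend $G$ by the vertices $xR_1\cdots R_d$, $d\ge1$, such that*

- *$\exists R_1\in\lambda(x)$ and no $R_1$-arc leaves $x$ in $G$, and*
- *$\exists R_{i+1}\in\tau(R_i)$ and $R_i^-\not\sqsubseteq^* R_{i+1}$ for $i<d$.*

*Give such a vertex the label $\tau(R_d)$, and an $S$-arc from its parent whenever $R_d\sqsubseteq^*S$. If $G$ respects functionality and its labels are satisfiable, the result is a universal model $U(G)$.*

The procedure **Prune** deletes non-root vertices one at a time, keeping the other labels, as long as a membership query shows that the graph stays positive. We call its output *pruned*.

**Lemma 1.** *Let $H$ be pruned and let $G$ be a positive description. Every homomorphism $G\to U(H)$ has all vertices of $H$ in its image. In particular, $H$ is a description with at most $n$ vertices.*

**Proof.** Let $H_0$ be induced by the vertices of $H$ in the image. A path from a root enters the tree below $x$ only through $x$. So the image lies in $H_0$ and the trees below it, which are part of $U(H_0)$. Thus $H_0$ is positive, and $H_0=H$.

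Now take $G=q$. This bounds the number of vertices. Images of paths in $q$, with their excursions into trees removed, join each vertex of $H$ to a root. ∎

**Definition 1.** A *refinement* of $H$ is a consistent positive graph $P$ with a homomorphism $\pi:P\to U(H)$ that has no section. A *section* is a homomorphism $\sigma:H\to P$ such that $\pi\sigma$ is the identity.

```
Learn
1  Propose the one-vertex graph with all atoms over Σ; stop if it is correct
2  H := Prune(the counterexample)
3  While proposing H yields a counterexample B
4      H := Prune(Refine(H, B))
5  Return H
```

**Lemma 2.** *Suppose **Refine** computes in polynomial time a refinement of a pruned $H$, given a positive counterexample $B$. Then **Learn** is a polynomial-time learner, and it makes $O(n^3|\Sigma|)$ equivalence queries.*

**Proof.** Every hypothesis is a positive example. So every counterexample is positive and fails the hypothesis, and in particular it is consistent.

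Let $H'$ be the successor of $H$. By Lemma 1, the image of $\pi:H'\to U(H)$ covers $H$. Either $H'$ has more vertices than $H$, or $\pi$ is a bijective homomorphism $H'\to H$. In the second case $H'$ has fewer edges and label entries in total, since otherwise $\pi^{-1}$ would be a section. A hypothesis has at most $n$ vertices and $O(n^2|\Sigma|)$ edges and label entries, which gives the bound. ∎

## 3. Learning under Attributes

Let $\mathcal O$ be an attribute ontology. We look for small parts of $U(H)$ and $U(B)$ whose product is positive. We cannot explore these models through finite models of $\mathcal O$, because there may be none. We use finite groups instead.

Let $F$ be the free group on the role names, with $r^-$ the inverse of $r$. An anonymous vertex has the form $xu$ for a reduced word $u\ne1$, and its only possible $S$-neighbor is $x(uS)$. The *word* of a path is the product of its roles in $F$.

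For each arc $R(v_0,v_1)$ of $q$, run a breadth-first search from the pair $(v_1,R)$. From $(v,u)$ it moves to $(v',uS)$ whenever $S(v,v')$ is an arc and $uS\neq1$. It stops early if some vertex receives two different words. Let $W$ consist of $1$ and all words met in these searches. It has $O(n^3|\Sigma|)$ members, each of length at most $n+1$. The learner does not know $W$.

Call a group homomorphism $\theta:F\to\Gamma$ *good* if it is injective on $W$. Given a map $\rho$ from the vertices of $q$ to $\Gamma$, call an arc $S(v,v')$ *faithful* if $\rho(v')=\rho(v)\theta(S)$.

**Lemma 3.** *Let $\theta$ be good, and suppose that all arcs leaving vertices with $\rho\ne1$ are faithful. Then every path of faithful arcs that starts at a vertex with $\rho=1$ has its word in $W$.*

**Proof.** We may assume the word is not $1$. Discard the longest prefix whose word is $1$, and consider the search from the first remaining arc. By induction, each pair $(v,u)$ that it meets satisfies $\rho(v)=\theta(u)\neq1$. As $\theta$ is good, no vertex receives two words. The search therefore runs to completion and covers the path. ∎

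The matrices $a=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $b=\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ generate a free group of rank two (Sanov, 1947). Sending the $i$th role name to $a^iba^{-i}$ therefore embeds $F$ in $SL_2(\mathbb Z)$. Let $\theta_p:F\to\Gamma_p=SL_2(\mathbb Z/p)$ be the reduction modulo a prime $p$.

The matrices of words in $W$ have entries of $O(n\log 2|\Sigma|)$ bits, so two of them agree modulo only that many primes. Hence $\theta_p$ is good for some $p$ polynomial in $n$ and $|\Sigma|$.

**Definition 2.** The graph $Q_p(G)$ extends $G$ by *loose* vertices $(x,\gamma)$, for $x\in G$ and $\gamma\in\Gamma_p\setminus\{1\}$, labeled with all basic concepts. Whenever their endpoints exist, it has

- an $R$-arc from $(x,\gamma)$ to $(x,\gamma\theta_p(R))$, and
- an *entry arc* with role $R$ from $x$ to $(x,\theta_p(R))$, provided $xR$ is an anonymous vertex of $U(G)$.

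This graph respects functionality, but its labels may be unsatisfiable. The next definition repairs the labels in a product.

**Definition 3.** The vertices of $M_p(H,B)$ are triples $(s,t,\lambda)$, where $s\in Q_p(H)$, $t\in Q_p(B)$, and $\lambda$ is the label.

- If $s$ and $t$ are not both loose, then $\lambda=\lambda(s)\cap\lambda(t)$. The vertex *admits* $R$ if $\exists R\in\lambda$.
- If both are loose, then $\lambda$ is any satisfiable set of the form $\tau(S)$. The vertex *admits* $R$ if $\lambda=\tau(R^-)$.

There is an $R$-arc between two triples if there is one in both coordinates, the source admits $R$, and the target admits $R^-$. The roots are those of the subgraph $H\times B$.

The role of an arc and the first two coordinates of its target determine the target's label. So $M_p(H,B)$ respects functionality, and it is consistent by Property 1.

```
Refine(H, B)
1  H⁺ := H;  B⁺ := B
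2  For m = 1, 2, 3, ...
3      If H⁺ × B⁺ is positive, return it
4      For each prime p ≤ m such that M_p(H⁺, B⁺) is positive
5          X := Prune(M_p(H⁺, B⁺))
6          For each vertex (x, b) of X that lies in H⁺ × B⁺
7              add the children of x in U(H) to H⁺, and those of b in U(B) to B⁺
```

Throughout the run, $U(H^+)=U(H)$ and $U(B^+)=U(B)$. We prove the next two lemmas after the theorem.

**Lemma 4.** *If $\theta_p$ is good and $H$ and $B$ are consistent and positive, then $M_p(H,B)$ is positive.*

**Lemma 5.** *If $\theta_p$ is good and $X$ is not contained in $H^+\times B^+$, then line 7 adds a new vertex $yu$ with $y$ in $H$ or $B$ and $u\in W$.*

**Theorem 1.** *Descriptions are exactly learnable in polynomial time under attribute ontologies.*

**Proof.** Once $m$ reaches a good prime, Lemmas 4 and 5 show that each iteration either is followed by success in line 3 or adds one of at most $(|H|+|B|)|W|$ particular vertices. So $m$ stays polynomial. For any prime, good or not, $X$ has at most $n$ vertices, and lines 6–7 add $O(n|\Sigma|)$ vertices. Hence **Refine** takes polynomial time.

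Its output projects to $U(H)$. A section, followed by the other projection, would give $H\to U(B)$, which is false for a counterexample. Lemma 2 now applies. ∎

**Proof of Lemma 4.** Take homomorphisms from $q$ to $U(H)$ and to $U(B)$. Every anonymous vertex $xu$ in either image has $u\in W$. To see this, apply Lemma 3 with $\theta$ the identity and $\rho(v)$ the word of the image of $v$, using the part of a path from a root that follows its last visit to $H$ or $B$. So the map $xu\mapsto(x,\theta_p(u))$ is defined on both images and preserves arcs.

Let $I$ be a pruned subgraph of the graph induced by the joint image in $U(H)\times U(B)$. Call $z\in I$ *inner* if both its coordinates are anonymous, and let $R_1,R_2$ be their last roles. At most one arc of each role leaves $z$. We claim that $R_1\ne R_2$, and that exactly two arcs leave $z$ in $I$, with roles $R_1^-$ and $R_2^-$.

First, $z$ cannot have just one arc, with role $R_i^-$. In $U(I-z)$ its neighbor would still have an $R_i$-successor, whose label contains $\tau(R_i)\supseteq\lambda(z)$. So $z$ could be pruned.

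Second, an arc with any other role descends in both coordinates. Following such arcs as far as possible leads to an inner vertex whose only arc goes back up, and we have just excluded that. Since $z$ is joined to a root, the claim follows.

Thus $\exists R_1^-$ and $\exists R_2^-$ both belong to $\lambda(z)=\tau(R_1)\cap\tau(R_2)$, so $\lambda(z)=\tau(R_1)=\tau(R_2)$. Send $z$ to the triple with this label, which admits both of its arcs. Send every other vertex of $I$ to the unique triple over its two coordinates. This gives $I\to M_p(H,B)$. ∎

**Proof of Lemma 5.** Take $g:q\to U(X)$. By Lemma 1, some path in $q$ leads from a root to a vertex mapped into $X\setminus(H^+\times B^+)$. End the path at the first such vertex. Its last arc is mapped to an arc that leaves some $(x,b)\in H^+\times B^+$ and is an entry arc in one coordinate, say the first. Let $R$ be its role, and write $x=yu$ with $y\in H$. Line 7 adds the new vertex $yuR$, so it remains to show that $uR\in W$.

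Give each vertex of $X$ a residue in $\Gamma_p$ according to its first coordinate: $\theta_p(u')$ for $y'u'\in H^+$ with $y'\in H$, and $\theta_p(u')\gamma$ for the loose vertex $(y'u',\gamma)$. Give an anonymous vertex $zu'$ of $U(X)$ the residue of $z$ times $\theta_p(u')$. Let $\rho(v)$ be the residue of $g(v)$.

An arc is faithful unless both its ends are mapped to vertices of $X$ with first coordinate in $H$, and such vertices have residue $1$. Cut our path at its last visit to such a vertex. The remainder is faithful. Its word is $uR$, because excursions into the trees of $U(X)$ have word $1$. Lemma 3 gives $uR\in W$. ∎

## 4. Learning under Primitive Ontologies

Let $\mathcal O$ be a normalized primitive ontology. A vertex may now have several anonymous $r$-successors, so a word no longer determines a position. Instead of searching $H\times U(B)$, we compress it without creating a section.

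No inverse role occurs on a right-hand side, and the counterexample $B$ is an ordinary graph. So each anonymous vertex of $U(B)$ has the form $t=br_1\cdots r_d$ with role names $r_i$, and all edges entering it come from its parent. We call $b$ its *base* and $d$ its *depth*. A vertex of $B$ has depth $0$ and is its own base.

Let $H$ have $h$ vertices. Form a graph $L$ on the pairs $(x,d)$ with $x\in H$ and $d\ge1$, joining $(x,d)$ to $(y,d+1)$ for each edge $s(x,y)$ of $H$.

A *cone of level 1* is a component of $L$ that contains a pair of depth 1 and mentions no vertex of $H$ twice. The *top* of a cone of level $i$ consists of its pairs of depth $i$. The components left when the top is removed are its *subcones*, which are cones of level $i+1$. There are at most $h^2$ cones. They are found by searching from each $(x,1)$ and stopping at a repetition.

**Definition 4.** A role name $r$ *fits* a cone $C$ if, for each vertex $y$ in its top, $\lambda(y)\subseteq\tau(r)$ and $r\sqsubseteq^*s$ for every edge $s(y',y)$ of $H$. It *hosts* $C$ if it fits $C$ and each subcone is hosted by some role name $r'$ with $\exists r'\in\tau(r)$. If $r$ fits $C$ but does not host it, fix a subcone $\mathrm{next}(C,r)$ that no such $r'$ hosts.

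If $r$ hosts $C$ and $t$ ends in $r$, then by induction $C$ maps into the tree at $t$, with its top sent to $t$.

**Definition 5.** The *tag* of $(x,t)\in H\times U(B)$ is $t$ if $t\in B$. For $t=br_1\cdots r_d$ it is $(b,\min(d,h),r_d,\textit{state})$. The state is blank if $(x,d)$ lies in no cone. Otherwise let $C_1\supset\dots\supset C_d$ be the cones containing $(x,d)$.

- If $r_1$ hosts $C_1$, the state is *ok*.
- If not, the state is $(C_j,r_j)$ for the least $j$ such that $j=d$, or $\mathrm{next}(C_j,r_j)$ is undefined, or $\mathrm{next}(C_j,r_j)\ne C_{j+1}$.

In a state $(C,r)$, the role $r$ never hosts $C$.

Let $N$ be the quotient of $H\times U(B)$ that identifies pairs with the same first coordinate and the same tag. Identified pairs have equal labels. The graph $N$ has polynomial size. It is computable by reachability: for a fixed edge of $H$, base and depth, the tags at the two ends are computed from $r_1r_2\cdots$ by automata with polynomially many states, and all depths above $h+1$ can be treated together.

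**Lemma 6.** *If the projection $N\to H$ has a section, then $H\to U(B)$.*

**Proof.** A section gives each vertex $x$ of $H$ a tag, so that each edge of $H$ is witnessed by an edge of $H\times U(B)$ with those tags. Let $d(x)$ be the depth recorded in the tag.

Roots have depth $0$ and $H$ is a description, so $d(x)<h$ and the recorded depths are exact. An edge with an anonymous end raises the depth by one and preserves the base. Hence the pairs $(x,d(x))$ with $d(x)\ge1$ form a union of cones of level 1.

Suppose some state is $(C,r)$, and choose one in which the level $j$ of $C$ is greatest. Consider an edge from $(y,d)$ to $(y',d+1)$ inside $C$. Its two witnesses have the same first $d$ roles and the same first $d$ cones. So the two states are equal, unless the state of $y'$ has level $d+1>j$, which is excluded. As $C$ is connected, all of it has state $(C,r)$.

In particular, the tags in the top of $C$ have last role $r$. The section preserves labels and edges, so $r$ fits $C$ and $\mathrm{next}(C,r)$ is defined. Some edge leads from the top of $C$ into that subcone. Its target has a state of level $j+1$, a contradiction.

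So all states are *ok*. Each of our level-1 cones has a single base $b$, and its neighbors outside the cone have tag $b$. The tag of any vertex in its top supplies a child $br$ such that $r$ hosts the cone. Map the cone into the tree at $br$, and map each vertex of depth $0$ to its tag. This is a homomorphism $H\to U(B)$. ∎

**Theorem 2.** *Descriptions are exactly learnable in polynomial time under primitive ontologies.*

**Proof.** Form $P$ by adding to $N$ each depth-one vertex $xR$ of $U(H)$, with label $\tau(R)$. Add an $S$-arc to $xR$ from a vertex $z$ of $N$ over $x$ whenever $R\sqsubseteq^*S$ and $\exists S\in\lambda(z)$. Then $P$ projects to $U(H)$, so it is consistent. A section would lie in $N$, and by Lemma 6 there is none.

It remains to show that $P$ is positive, and for this it suffices to map $U(H)\times U(B)$ to $U(P)$. Send $H\times U(B)$ to $N$. Since $U(P)$ is a model in which $xR$ has label $\tau(R)$, the tree at $xR$ in $U(H)$ maps into $U(P)$ with $xR$ fixed. Use this map on pairs whose first coordinate is anonymous, ignoring the second coordinate. An $S$-arc from $(x,t)$ to $(xR,t')$ is preserved because $\exists S\in\lambda(x)\cap\lambda(t)$.

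So $P$ is a refinement, and Lemma 2 applies. ∎

## 5. Ontologies That Prevent Learning

Consider the following ontologies, where $b$ ranges over $\{0,1\}$.

- $\mathcal O_1$: $\;A\sqsubseteq\exists g_b$, $\;\exists g_b^-\sqsubseteq A$, $\;\exists g_b^-\sqsubseteq L_b$, $\;g_b\sqsubseteq c$, $\;c\sqsubseteq e$, $\;e\sqsubseteq e^-$.
- $\mathcal O_2$: $\;A\equiv\exists r.(A\sqcap L_0)\sqcap\exists r.(A\sqcap L_1)$.
- $\mathcal O_2^n$: $\;A_i\equiv\exists r.(A_{i+1}\sqcap L_0)\sqcap\exists r.(A_{i+1}\sqcap L_1)$ for $0\le i<2n$.
- $\mathcal O_3$: $\;A\sqsubseteq\exists r.(A\sqcap L_0)\sqcap\exists r.(A\sqcap L_1)\sqcap\exists s$, $\;\mathrm{func}(r^-)$.

In this section $n\ge2$ is a parameter, and graphs have one root and only ordinary atoms. We take $U(G)$ to be $G$, closed under entailed atoms, with the evident binary tree below each vertex satisfying $A$ or $A_i$. Under $\mathcal O_3$, each $A$-vertex also gets a private $s$-successor.

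The proof has three steps. We find descriptions that a small graph can satisfy in large numbers only by containing one of two fixed patterns. We use them to simulate a disjunction of two unary predicates. Finally, we show that one such disjunction defeats every learner.

### 5.1. Locks

**Definition 6.** A *lock* consists of descriptions $D$, $K$, $T$ and a finite nonempty family of descriptions $I_w$, all of size polynomial in $n$, with the following properties.

1. $D\models I_w$ and $T\models I_w$ for all $w$.
2. $D\not\models K$, $\;K\not\models D$, and $T\not\models D$.
3. Let $G$ have at most $2^{n/4}$ vertices. A vertex of $G$ that satisfies neither $D$ nor $K$ in $U(G)$ satisfies $I_w$ for at most a fraction $2^{-3n/4}$ of the $w$.

**Lemma 7.** *Each of the four ontologies has a lock.*

**Proof.** We call the root $p$.

*The ontology $\mathcal O_1$.* Let $\Phi_b(x,y)$ say that some vertex satisfying $L_b$ is reached from $x$ by a path $(e\,c^-)^n$ and from $y$ by a path $c^{2n}$. Let $w$ range over the $n\times n$ binary matrices.

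- $I_w$ has vertices $x_1,\dots,x_n,y_1,\dots,y_n$, a path $c^{4n}$ from $p$ to each $x_j$, and $\Phi_{w_{ji}}(x_j,y_i)$ for all $j,i$.
- $D$ has a path $c^{4n}$ from $p$ to $x$, and both $\Phi_0(x,y)$ and $\Phi_1(x,y)$.
- $K$ is a path $e^{8n}$ from $p$ to a vertex satisfying $A$.
- $T$ is $A(p)$.

Collapsing the $x_j$ and the $y_i$ gives $I_w\to D$. In the binary tree $U(T)$, a step $e\,c^-$ either stays in place or climbs two levels. Naming its vertices by bit strings, we satisfy $I_w$ with $y_i=0^{2i}$ and $x_j=0^{2n}\,0w_{j1}\cdots0w_{jn}$.

In $U(T)$, the two witnesses for $\Phi_0(x,y)$ and $\Phi_1(x,y)$ would lie at the same depth on the branch to $x$. They would coincide, but no vertex has both labels. So $T\not\models D$. The other two parts of condition 2 are immediate.

For condition 3, suppose $I_w$ holds at a vertex where $K$ and $D$ fail. Each $x_j$ and $y_i$ is within $8n$ $e$-steps of $p$. Every anonymous vertex satisfies $A$ and has an $e$-successor that does too. So the $x_j$ and $y_i$ are mapped into $G$. Two distinct matrices with the same $2n$ images would give $D$. Hence at most $2^{n^2/2}$ of the $2^{n^2}$ matrices occur.

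*The ontologies $\mathcal O_2^n$ and $\mathcal O_2$.* For $\mathcal O_2$, read $A$ for every $A_i$. Let $w\in\{0,1\}^n$ and put $w_{n+1}=0$.

- $I_w$ has a loop $r(p,p)$ and an $r$-path $p,x_0,\dots,x_{2n}$. For $1\le i\le n+1$, the vertex $x_i$ is labeled $L_{w_i}$, and $x_{i-1}$ has a side $r$-child labeled $A_i$ and $L_{1-w_i}$.
- $D$ is $r(p,p)\wedge r(p,x_0)\wedge A_0(x_0)$.
- $K$ is $r^{n+1}(p,y)\wedge L_0(y)\wedge r^n(y,z)\wedge r^n(y',z)\wedge L_1(y')$.
- $T$ is the union of all $I_w$ with their roots identified. Two copies of $x_i$ are identified when their words agree at those of the positions $i,i+1$ that exist. Side children at the same level with equal labels are also identified.

Condition 1 is clear, and $T$ has $O(n)$ vertices. Each $x_i$ in $T$ has at most one side child, so no definition fires and $T\not\models D$. In $U(D)$, the vertices $y$ and $y'$ of $K$ would coincide, so $D\not\models K$. Clearly $K\not\models D$.

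Suppose $I_w$ holds with $x_n$ anonymous. Its side child satisfies $A_{n+1}$, so $x_n$ satisfies $A_n$. The definitions and the side children then give $A_{n-1}(x_{n-1}),\dots,A_0(x_0)$, and $D$ holds.

Suppose instead that two distinct words send $x_n$ to the same vertex of $G$. A position where they differ supplies $y$ and $y'$, and $K$ holds; the loop and the tail pad the paths to the right length. So if $D$ and $K$ fail, at most $|G|$ words occur.

*The ontology $\mathcal O_3$.* Let $w\in\{0,1\}^n$, and let $a$ be a further role name.

- $I_w$ has $r(p,p)$, $r(p,x_0)$, $a(p,x_0')$, $A(x_0)$, and $r$-paths $x_0,\dots,x_n$ and $x_0',\dots,x_n'$ whose ends share an $s$-successor. Each $x_i$ with $i\ge1$ is labeled $L_{w_i}$.
- $D$ is $r(p,p)\wedge r(p,x)\wedge a(p,x)\wedge A(x)$.
- $K$ is $r^{n+1}(p,y)\wedge L_0(y)\wedge L_1(y)$.
- $T$ is $I_w$ with both labels on each of $x_1,\dots,x_n$.

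Conditions 1 and 2 follow by inspection. If $x_n$ is anonymous, the shared successor forces $x_n=x_n'$. Functionality then gives $x_0=x_0'$, and $D$ holds. Otherwise $x_n\in G$ determines $x_1,\dots,x_{n-1}$, so two distinct words with the same $x_n$ give $K$. Again at most $|G|$ words occur. ∎

### 5.2. A Hidden Disjunction

**Lemma 8.** *For each of the four ontologies there are descriptions $\mathit{Red}$, $\mathit{Blue}$ and $\mathit{Any}_w$, of polynomial size, with the following properties.*

1. *$\mathit{Red}\models\mathit{Any}_w$ and $\mathit{Blue}\models\mathit{Any}_w$ for all $w$.*
2. *Neither of $\mathit{Red}$ and $\mathit{Blue}$ entails the other.*
3. *Let $G$ have at most $2^{n/4}$ vertices. For all but a fraction $|G|\,2^{-3n/4}$ of the $w$, every vertex of $U(G)$ that satisfies $\mathit{Any}_w$ satisfies $\mathit{Red}$ or $\mathit{Blue}$.*

**Proof.** Let $V=\{p_1,p_2,d_1,d_2,k_1,k_2,t\}$. Define three maps on $V$, each fixing the elements not listed:

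$$\alpha:\ k_i\mapsto p_i,\ p_i\mapsto d_i\ \ (i=1,2);\qquad \beta_1:\ d_1\mapsto p_1,\ p_2\mapsto t;\qquad \beta_2:\ d_2\mapsto p_2,\ p_1\mapsto t.$$

Let $\mathcal M$ be the monoid they generate. The *skeleton* consists of a root and the vertices $V\cup\mathcal M$. Using new role names, it has an edge from the root to each $m\in\mathcal M$, and an $f_v$-edge from $m$ to $m(v)$ for each $v\in V$. Each member of $\mathcal M$ induces an endomorphism of the skeleton. Conversely, every endomorphism acts on $V$ as a member of $\mathcal M$, namely the image of the identity vertex.

Attach copies of $D$ at $d_1$ and $d_2$, of $K$ at $k_1$ and $k_2$, and of $T$ at $t$. From this graph, obtain $\mathit{Red}$ by attaching $D$ at $p_1$, $\mathit{Blue}$ by attaching $D$ at $p_2$, and $\mathit{Any}_w$ by attaching $I_w$ at both. The maps $\beta_1$ and $\beta_2$ prove part 1.

For part 3, take a match of $\mathit{Any}_w$. The images of $p_1$ and $p_2$ lie in $G$. If $D$ holds at either one, we have $\mathit{Red}$ or $\mathit{Blue}$. If $K$ holds at both, composing the match with $\alpha$ gives $\mathit{Red}$. Otherwise some vertex of $G$ satisfies $I_w$ but neither $D$ nor $K$, and condition 3 of the lock applies.

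For part 2, suppose $\mathit{Blue}\models\mathit{Red}$; the other case is symmetric. By condition 2 of the lock, some $m\in\mathcal M$ satisfies

$$m(p_1),\,m(d_1),\,m(d_2)\in\{d_1,d_2,p_2\},\qquad m(k_1),\,m(k_2)\in\{k_1,k_2,t\}.$$

Write $m$ as a sequence of generators in order of application. The sequence contains $\alpha$, since otherwise $m(p_1)\in\{p_1,t\}$. No $d_i$ ever reaches the fixed point $t$. So just after the first $\alpha$, the images of $(k_i,d_i)$ are $(p_i,d_i)$ for both $i$. The sequence cannot end there. But each generator identifies $p_i$ with $d_i$ for some $i$. Then $m(k_i)=m(d_i)$, although the two displayed sets are disjoint. ∎

### 5.3. One Disjunction Suffices

Lemma 8 makes membership queries uninformative about $w$, but it does not yet give a lower bound. A learner could propose conjunctions of many $\mathit{Any}_w$, force ever longer counterexamples, and so enlarge its own time allowance. We need targets for which every hypothesis has a short and uninformative counterexample.

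This subsection uses no ontology. In a *colored graph*, a vertex may be red, blue, both, or neither. A description may require a vertex to be *red*, *blue*, or *any*, the last meaning red or blue.

**Lemma 9.** *There are descriptions $q_z$ for $z\in\{0,1\}^n$, a finite family $\mathcal E$ of colored graphs, and a colored graph $N$, each graph of polynomial size, with the following properties.*

1. *A colored graph that satisfies one $q_z$ satisfies all of them, with at most one exception.*
2. *Each member of $\mathcal E$ satisfies some $q_z$, and $N$ satisfies none. No vertex of these graphs has two colors.*
3. *There is a map $\prod\mathcal E\to N$ that preserves the root and all atoms other than colors, and sends each tuple of colored vertices to a vertex having the color of one of them.*

**Proof.** Extend each word $z$ by the three letters $0,1,*$. We call $0$, $1$ and $*$ *sorts*, and give each sort a concept name, its *marker*.

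A *run* is a path of $n+3$ edges leaving a *start* vertex, with a separate role name for each position. Every later vertex on a run, called a *node*, has three more successors, through three further roles: its *cell*, its *left switch*, and its *right switch*. A run is *enabled* if its left switches are red and its right switches are blue. It *spells* the markers of its cells.

*The targets.* Apart from its root and the records defined below, $q_z$ has these parts.

- The *guards* $v_0,v_1,v_*$ are blue vertices, each with the marker of its sort.
- A fourth guard $v_Y$ starts a single enabled run with private switches and red, unmarked cells.
- A vertex $C$ starts a single enabled run with private switches. Its cells are labeled *any* and spell $z$.
- There are a red constant, a blue constant, and $n$ *places* labeled *any*.
- There are three isomorphic *machines* $X_\emptyset$, $X_0$, $X_1$.

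A machine has a marked cell, labeled *any*, for each position $j$ and each sort $s$ possible at $j$. For $j\le n$ this cell belongs to three nodes, in the phases *before*, *at* and *after*. For $j>n$ it belongs to one node, in phase *after*. Between consecutive positions, all edges are present that lead from *before* to *before* or *at*, or from *at* or *after* to *after*.

The machine $X_\lambda$ has two starts. The start $X_\lambda^{\rm test}$ acts as a *before* node at position $0$, and $X_\lambda^{\rm free}$ acts as an *after* node. Left switches are the red constant and right switches are the blue constant, with two exceptions at each $j\le n$: place $j$ is the left switch of the *at* node of sort $0$, and the right switch of the *at* node of sort $1$.

Let the places encode $y\in\{0,1\}^n$, with red for $1$ and blue for $0$. Then a test start has an enabled run spelling $z$ exactly when $z\ne y$. A free start has one for every $z$.

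For $\kappa\in\{0,1,*,Y\}$, define a map $\gamma_\kappa$ on the set consisting of the four guards, $C$, and the six machine starts. Elements not listed are fixed.

$$\gamma_*:\ v_*\mapsto C,\ \ C\mapsto X_\emptyset^{\rm free};\qquad\quad \gamma_\kappa:\ v_\kappa\mapsto C,\ \ C\mapsto X_{\bar\kappa}^{\rm test},\ \ X_\lambda^\mu\mapsto X_{\bar\kappa}^\mu\quad(\kappa\ne*).$$

Here $\bar0=1$ and $\bar1=\bar Y=0$.

For each $g$ in the monoid generated by these maps, the root has edges to *records* of type $g$. A record has five successors, its *slots*, through five distinct roles. Slot $C$ is $g(C)$, and slot $Y$ is $g(v_Y)$. For a sort $s$, slot $s$ is $v_s$ if $g(v_s)=v_s$. Otherwise it is a cell of sort $s$ in the run or machine to which $g(v_s)$ belongs. There is one record for each choice of these cells, so $O(n^2)$ in all.

*Part 1.* Fix a match of $q_z$. Choose a color for each place, let $y$ be the word so encoded, and take $z'\ne y$. If all cells of $C$ are red in the match, put $\kappa=Y$. Otherwise choose a blue cell of $C$ and let $\kappa$ be its sort.

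Map $q_{z'}$ into $q_z$ according to $\gamma_\kappa$. The guard $v_\kappa$ goes to the chosen cell or, if $\kappa=Y$, its run goes onto the run of $C$. The run of $C$ goes to an enabled run from $\gamma_\kappa(C)$ that spells $z'$. Machines go to machines, and the other guards, the constants and the places are fixed. Records of type $g$ go to records of type $\gamma_\kappa g$. Composed with the given match, this satisfies every color requirement of $q_{z'}$.

*The family $\mathcal E$.* Delete from $q_z$ the start $C$, its run, its cells and switches, and every record with a slot among these. The remainder does not depend on $z$. Color its machine cells and places in the following ways.

- In $E_y$, for $y\in\{0,1\}^n$, all machine cells are red and the places encode $y$.
- In $E_{\rm blue}$, all machine cells are blue and the places are red.
- In $E_*$, the machine cells of sort $*$ are blue, and the other machine cells and the places are red.

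Apply the mapping of part 1 with $\gamma_\kappa^2$ in place of $\gamma_\kappa$, so that the guard goes directly to the chosen run in the machine. The map $\gamma_\kappa^2$ never takes the value $C$. With $\kappa=Y$, this shows that $E_y$ satisfies $q_z$ for $z\ne y$. With $\kappa=*$, it shows that $E_{\rm blue}$ and $E_*$ satisfy every $q_z$.

*Coloring the product.* In $\Pi=\prod\mathcal E$, call the $E_*$-coordinate the *reference*. A tuple that is all red or all blue keeps that color. Call a tuple of colored vertices *mixed* if both colors occur in it. Color a mixed tuple blue if

- its reference is the red constant, or
- its reference is a cell of sort $s$ in $X_\lambda$, and either $s=\lambda$ or the tuple has no marker.

Color all other mixed tuples red. We first show:

(†) *No enabled run with marked cells starts at a tuple whose reference is a free start and whose $E_y$-coordinates are all test starts.*

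Such a run would spell one word $z$ in every coordinate. In $E_z$, some switch has the wrong color for its side. The reference of that switch is the constant of the right color. So the switch is mixed, and our rule gives it the wrong color. This proves (†).

Let $\varphi$ state that the root has a record in which slots $0$, $1$ and $*$ are blue, slot $Y$ starts an enabled run with red cells, and slot $C$ starts an enabled run with marked cells. Every $q_z$ implies $\varphi$, through its record of identity type. We show that $\Pi$ fails $\varphi$.

Suppose some record of $\Pi$ witnesses $\varphi$. Its slot $*$ is marked and blue, so by our rule it is blue in every coordinate. In each $E_y$ it is therefore $v_*$, and the type of the record there does not involve $\gamma_*$. So in each $E_y$, slot $C$ is a test start, and slot $Y$ is either a test start or $v_Y$.

Let $g$ be the type of the record in the reference. If $g$ is a power of $\gamma_*$, then slot $C$ contradicts (†). Otherwise write $g=\gamma_*^k\gamma_\kappa g'$ with $\kappa\ne*$, the rightmost map being applied first. Then $g(v_\kappa)$ is $X_\emptyset^{\rm free}$ or a start of $X_{\bar\kappa}$.

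*Case 1: $\kappa\in\{0,1\}$.* Slot $\kappa$ is marked, and its reference is a red cell of sort $\kappa$ outside $X_\kappa$. So the slot is red, a contradiction.

*Case 2: $\kappa=Y$.* The last cell of the run from slot $Y$ is red, although its reference is blue. It must therefore be marked, so no coordinate of the run starts at $v_Y$. All cells of the run are then mixed, being red in $E_y$ and blue in $E_{\rm blue}$. Since they are colored red, they are all marked. The cell at position $n+1$ has sort $0$ and is red, so the reference machine is not $X_0$. The reference start is thus $X_\emptyset^{\rm free}$, which contradicts (†).

*The graph $N$.* The statement $\varphi$ is built from labels by conjunction, disjunction, and the operators "has an $r$-successor satisfying". Identify the vertices of $\Pi$ that agree on all labels and all subformulas of $\varphi$, and call the quotient $N$. By induction, this identification preserves the truth value of each subformula. So $N$ fails $\varphi$, and hence every $q_z$.

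A vertex has outgoing run edges for at most one position. Each position contributes boundedly many subformulas, and boundedly many others remain. So $N$ has $O(n)$ vertices. The quotient map proves part 3. ∎

### 5.4. Putting It All Together

**Theorem 3.** *Descriptions are not polynomial query learnable under any one of $\mathcal O_1$, $\mathcal O_2$, $\mathcal O_3$, or under the family $\mathcal O_2^n$.*

*More precisely, for each $n$ there is a set of targets, and a teacher, for which the signature, the targets and the counterexamples have size polynomial in $n$, and the following holds. Suppose a possibly randomized learner is limited to $2^{n/4}$ for the number of its hypotheses plus the total number of vertices in its membership queries. Then it identifies a uniformly chosen target with probability at most $2^{1-n/2}$. The hypotheses may have any size.*

**Proof.** Use disjoint vocabularies in Lemmas 8 and 9. Obtain $q_{z,w}$ from $q_z$ by attaching $\mathit{Red}$, $\mathit{Blue}$ or $\mathit{Any}_w$ in place of each color requirement. Turn each $E\in\mathcal E$, and $N$, into ordinary graphs $\hat E$ and $\hat N$ in the same way. We describe default answers that do not depend on $(z,w)$.

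For a membership query $G$, color the vertices of $U(G)$ according to whether they satisfy $\mathit{Red}$ or $\mathit{Blue}$. Answer "yes" exactly when the result satisfies some $q_z$, or $G$ is inconsistent. By Lemma 8(1,3) and Lemma 9(1), this answer is wrong for at most a fraction $|G|\,2^{-3n/4}+2^{-n}$ of the targets.

For a hypothesis $H$, return some $\hat E$ that fails $H$, if there is one. It is a positive example for all but a fraction $2^{-n}$ of the targets.

If there is none, return $\hat N$. By Lemma 8(2), the vertices of $N$ satisfy $\mathit{Red}$ and $\mathit{Blue}$ in $U(\hat N)$ exactly as they were colored. So $\varphi$ still fails, and $\hat N$ is negative for every target.

To see that $\hat N\models H$, note that $H\to\prod_E U(\hat E)$. We map this product to $U(\hat N)$. A tuple lies over a tuple of vertices of the graphs $E$, which has an image $x\in N$ by Lemma 9(3).

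- If all of those vertices are colored, fix a coordinate that has the color of $x$. Project onto that coordinate, into the identical structure attached at $x$.
- Otherwise the tuple occurs in no atom over the vocabulary of Lemma 8, and we send it to $x$.

This map is a homomorphism, so $\hat N$ is a valid counterexample.

Fix the learner's random choices and run it against the default answers, counting its final output as a hypothesis. Within the stated budget, some default answer is wrong for at most a fraction

$$2^{n/4}\left(2^{-3n/4}+2^{-n}\right)\le2^{1-n/2}$$

of the targets. For every other target the run is legitimate and each hypothesis is refuted.

Finally, the teacher can keep its counterexamples short on the exceptional targets as well. It answers membership queries truthfully, and we count the first wrong default answer as a success for the learner and end the run there. ∎

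## 6. Summary

Descriptions of any shape can be learned in polynomial time under Horn DL-Lite with arbitrary attributes, and under primitive ontologies with role hierarchies. The two results cannot be merged, and the second survives neither a symmetric role nor a single definition. The result for $\mathcal O_2^n$ shows that even abbreviations, which add no knowledge about the undefined symbols, make the learning problem exponentially hard.

Three questions remain. Our algorithms assume that every vertex of the target is connected to a root, and we have not treated queries with rootless components. Theorem 3 concerns hypotheses that are single descriptions, and does not exclude learners that propose unions. Finally, $\mathcal O_3$ makes an *inverse* role functional. Are descriptions learnable under primitive ontologies whose attributes all point forward, as those of CLASSIC do?
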